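# Implicit Bias of Strong Diffusion Guidance: The Stochastic Sampler Selects Points by Their Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what the DDPM sampler generates when the weight $w$ of classifier-free guidance is large. For the deterministic sampler and two intervals on a line, samples are known to approach the far end of the target class. This leaves open the law of the output, the effect of sampler noise, and the geometry in higher dimensions. We show that $w$ acts as the training time of a softmax attention model whose tokens are the data points. For a strictly convex target that is linearly separable from the other classes, the output law merges in total variation with an exponential tilt of the target. The tilt parameter is the gradient-flow iterate at time $w$. Samples therefore collapse onto stationary points of a hard-margin problem. Under a curvature condition met by every ball, they reach the global max-margin point at rate $\widetilde O((\log w)^{-1/2})$. For every separable convex body, their distance to the boundary has exact order $1/\log w$. When the other classes surround the target, a margin defined by spheres takes over, and the limit can be an interior point.

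## 1 Introduction

Guidance is the standard way to steer a diffusion model toward a class or a prompt (Dhariwal and Nichol, 2021; Ho and Salimans, 2022). It adds $w$ times the gradient of the log class probability to the conditional score. The usual motivation is that this should reweight the class distribution by the $w$-th power of that probability.

Chidambaram et al. (2024) showed that this motivation fails, and asked which distribution guidance does sample from. When classes have disjoint supports, the reweighting has no effect. Yet guided samples move toward "archetypes" that lie far from the other classes. For the probability flow ODE and two intervals in $\mathbb R$, they proved that the sample lands within $O(1/\sqrt{\log w})$ of the far endpoint. For disjoint convex bodies in $\mathbb R^d$, Cao et al. (2026) proved that guided DDIM and DDPM both converge to the target support, while noting that the output distribution has not been fully characterized.

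We consider three questions about the stochastic sampler.

- **Q1:** *What is the law of a strongly guided sample?*
- **Q2:** *Which points are the archetypes, and how fast are they approached?*
- **Q3:** *What happens when no hyperplane separates the target from the other classes?*

**Contributions.** Our approach comes from the analysis of self-attention by Vasudeva et al. (2024). There, the gradient of a non-convex softmax objective is a positive combination of differences between good and bad tokens. Normalized iterates therefore grow linearly, and a cone inequality aligns them with the max-margin direction. The guidance term has the same structure, with target points as good tokens and all other points as bad ones.

For Q1, we compare the sampler with gradient flow $\vartheta$ on the corresponding attention loss. The output law merges with the law proportional to $e^{\langle\vartheta(w),a\rangle}\nu_+(da)$, where $\nu_+$ is the target class (Theorem 1). For Q2, we identify the archetypes as stationary points of the distance to the convex hull of the other classes, and we give rates (Theorems 1–3). For Q3, we show that the sample attains at least the smallest stationary margin (Theorem 4). This gives global convergence whenever the stationary point is unique, and for every convex target inside a convex cavity (Theorem 5).

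All results concern exact scores and continuous time. The dimension and the number of classes are arbitrary but fixed.

## 2 Preliminaries

We write $\bar v=v/\|v\|$ and $L=\log w$. Constants $c,C>0$ may depend on the data distribution, but not on $w$. The symbols $O_P$ and $o_P$ refer to $w\to\infty$. We write $Y=\Theta_P(r)$ if both $Y/r$ and $r/Y$ are $O_P(1)$. For a compact set $S$, the face $F_S(u)$ is the set of maximizers of $\langle u,\cdot\rangle$ over $\operatorname{conv}S$.

The data distribution is $\nu_++\nu_-$. Here $\nu_+$ is the target class, with support $A$, and $\nu_-$ is the sum of all other classes, with support $B$. Both are nonzero and include their prior weights. The following is assumed throughout.

**Assumption 1.** The supports lie in $\{\|a\|\le R\}$, and $\delta:=\operatorname{dist}(A,B)>0$. For some $k$, each of $\nu_\pm$ gives mass at least $cr^k$ to every ball of radius $r\le1$ centered in its support.

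The mass condition holds for finite point sets, and for densities bounded below on finite unions of convex bodies.

For $\omega=(\theta,\lambda)\in\mathbb R^d\times[0,\infty)$, define logits and softmax distributions by
$$
\ell_\omega(a)=\langle\theta,a\rangle-\tfrac\lambda2\|a\|^2,\qquad Z_\pm=\int e^{\ell_\omega}d\nu_\pm,\qquad \mu_\pm^\omega=e^{\ell_\omega}\nu_\pm/Z_\pm .
$$
Let $m_\pm$ and $\Sigma_\pm$ be the mean and covariance of $\mu^\omega_\pm$, and put
$$
f=\log(Z_+/Z_-),\qquad \Delta=\nabla_\theta f=m_+-m_-,\qquad q=(1+e^f)^{-1}.
$$
If a data point is observed as $x$ under noise $N(0,\lambda^{-1}I)$, then $\mu_\pm^{(\lambda x,\lambda)}$ are its class-conditional posteriors. The posterior probability of a non-target class is $q$.

By Tweedie's formula, the guided score $(1+w)\nabla\log p(x\mid+)-w\nabla\log p(x)$ equals $\lambda(m_++wq\Delta-x)$. In the time variable $\lambda$, the reverse SDE is $dx=\lambda^{-2}(\text{score})\,d\lambda+\lambda^{-1}dW$. With $\theta=\lambda x$, guided DDPM becomes
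$$
d\theta_\lambda=(m_++wq\Delta)(\omega_\lambda)\,d\lambda+dW_\lambda,\qquad \omega_\lambda=(\theta_\lambda,\lambda),\quad\theta_0=0. \tag{1}
$$
The Ornstein–Uhlenbeck formulation is a deterministic rescaling of (1). The drift is bounded and Lipschitz. The output is $X_w=\lim_{\lambda\to\infty}\theta_\lambda/\lambda$, which exists and lies in $A$ almost surely by Lemma 2.

**Definition 1 (Margin and stationarity).** The margin of a point $a$ is
$$
\Gamma(a)=\max_{\|u\|\le1}\min_{b\in B}\langle u,a-b\rangle=\|a-\Pi a\|,
$$
where $\Pi$ projects onto $\operatorname{conv}B$. The stationary set is
$$
\mathcal K=\{a\in\operatorname{conv}A\setminus\operatorname{conv}B:\ a\in F_A(a-\Pi a)\}.
$$

Equivalently, $a\in\mathcal K$ if $a\in F_A(u)$ and $a-b=\gamma u$ for some unit $u$, some $b\in F_B(u)$ and some $\gamma>0$. In that case $\Gamma(a)=\gamma$. If $a\notin\operatorname{conv}B$ and $u=\overline{a-\Pi a}$, then
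$$
\Gamma(a')\ge\Gamma(a)+\langle u,a'-a\rangle\quad\text{for all }a'. \tag{2}
$$
Hence every maximizer of $\Gamma$ over $\operatorname{conv}A$ with positive margin is stationary.

## 3 Sampling Dynamics for Separable Classes

### 3.1 Setup

**Assumption 2 (Separability).** There are a unit vector $u_0$ and $\gamma_0>0$ such that $\langle u_0,a-b\rangle\ge\gamma_0$ for all $a\in A$ and $b\in B$.

**Assumption 3 (Exposed stationary points).** $F_A(a-\Pi a)=\{a\}$ for every $a\in\mathcal K$.

Assumption 3 holds if $\operatorname{conv}A$ is strictly convex. By (2), it also holds if $\mathcal K$ is a single point.

Consider the logistic loss of an attention head that should place its mass on $A$, and its gradient flow:
$$
\mathcal R(\theta)=\log\big(1+e^{-f(\theta,0)}\big),\qquad \vartheta'(\rho)=-\nabla\mathcal R(\vartheta)=(q\Delta)(\vartheta,0),\qquad\vartheta(0)=0. \tag{3}
$$
This loss is non-convex in general. The attention distribution on the target after training time $w$ is
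$$
\pi_w(da)\propto e^{\langle\vartheta(w),a\rangle}\nu_+(da).
$$

### 3.2 Main Results

**Theorem 1 (Law of the sample).** *Under Assumptions 2 and 3,*
$$
\operatorname{TV}\big(\operatorname{Law}(X_w),\,\pi_w\big)\to0\qquad\text{as }w\to\infty .
$$
*There are also $\gamma_\infty>0$ and deterministic points $a_w\in\mathcal K$ such that*
$$
\|\vartheta(w)\|=(1+o(1))\frac{\log w}{\gamma_\infty},\qquad \Gamma(a_w)\to\gamma_\infty,\qquad \|X_w-a_w\|=o_P(1).
$$

The stationary point need not maximize the margin (Section 5). A curvature condition ensures that it does. Call $A$ *$\varrho$-round* if
$$
\langle u,a-a'\rangle\ge\frac{\|a-a'\|^2}{2\varrho}\qquad\text{for all unit }u,\ a\in F_A(u),\ a'\in\operatorname{conv}A.
$$

**Theorem 2 (Implicit bias rate).** *Suppose Assumption 2 holds, $A$ is $\varrho$-round, and $\gamma^*:=\max_A\Gamma>2\varrho$. Then the maximizer $a^*$ is unique, and*
$$
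\|X_w-a^*\|=O_P\left(\frac{\log\log w}{\sqrt{\log w}}\right).
$$

Here the limit depends only on the supports. The densities and class priors do not affect it. The next result needs no curvature and includes polytopes.

**Theorem 3 (Boundary rate).** *Suppose Assumption 2 holds, $A$ is a convex body, and $\nu_+$ has a density bounded above and away from zero on $A$. Then*
$$
\operatorname{dist}(X_w,\partial A)=\Theta_P(1/\log w).
$$

### 3.3 Remarks

**Normalization gives polynomial rates.** The rates above are logarithmic because $q$ decays. Dropping $q$ gives the drift $m_++w(m_+-m_-)$ of negative prompting, which plays the role of normalized gradient descent.

**Proposition 1.** *In the setting of Theorem 2, replace $wq\Delta$ in (1) by $w\Delta\mathbf 1_{\{\lambda\le1\}}$. Then the output is within $O_P(\log w/\sqrt w)$ of $a^*$.*

**Gaussian mixtures.** For data $(\nu_++\nu_-)*N(0,I)$, the sampler is (1) stopped at $\lambda=1$. The classification confidence of its output is $1-q(\omega_1)$.

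**Proposition 2.** *Under Assumption 2, $q(\omega_1)=\Theta_P(1/w)$.*

For DDPM with horizon $T$, Wu et al. (2024) give the upper bound $O(w^{-e^{-T}}(\log w)^{2e^{-T}})$. They consider a single target component and nearly orthogonal means, which imply Assumption 2. Proposition 2 gives the exact order.

**Finite horizons.** Suppose the sampler starts from a random state $\omega$ whose law does not depend on $w$. Conditionally on $\omega$, its increments solve (1) for the data distribution proportional to $e^{\ell_\omega}(\nu_++\nu_-)$. This distribution has the same supports and satisfies the same assumptions. All our results therefore hold conditionally, with $\pi_w$ depending on $\omega$. The $O_P$ and $\Theta_P$ bounds, and the limits determined by the supports, also hold unconditionally by dominated convergence.

### 3.4 Proof Sketch of Theorem 1

In the time $\rho=w\lambda$, equation (1) is the flow (3) with a perturbation. A direct Gronwall bound can amplify this perturbation by a power of $w$. However, the only expanding term in $-\nabla^2\mathcal R$ is $q\Sigma_+$, and the implicit bias of (3) saturates the softmax, so $\Sigma_+\to0$. This lets us track the flow up to a small constant $\lambda$, when the log-odds are already $\log w-O(1)$. The remaining guidance has total size $O_P(1)$, which barely changes a concentrated posterior. Appendix B gives the proof.

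## 4 Sampling Dynamics without Linear Separability

### 4.1 Setup

With several classes, $A$ may meet $\operatorname{conv}B$. In this section $A$ is convex, and we replace Assumptions 2 and 3 by the following.

**Assumption 4 (No tangency).** $F_A(u)\cap F_B(u)=\emptyset$ for every unit $u$.

This excludes only a common point of $A$ and $\operatorname{conv}B$ at which they share an outer normal. It holds under Assumption 2, and also when $A\subset\operatorname{int}\operatorname{conv}B$.

A point of $A$ can always be separated from $B$ by a sphere. Define the *spherical margin*
$$
\Gamma_\circ(a)=\sup_{x\in\mathbb R^d}\ \min_{b\in B}\big(\|x-b\|^2-\|x-a\|^2\big).
$$
Let $N_B(x)$ be the set of points of $B$ nearest to $x$. Call $(a,x)$ a *stationary pair* if $a$ is the projection of $x$ onto $A$ and $a\in\operatorname{conv}N_B(x)$. Let $\mathcal K_\circ$ be the set of all such $a$.

### 4.2 Main Results

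**Theorem 4 (Margin of the sample).** *Let $A$ be convex and let Assumption 4 hold.*

1. *If $\mathcal K_\circ\ne\emptyset$, then $\mathbb P(\Gamma_\circ(X_w)\ge v)\to1$ for every $v<\inf_{\mathcal K_\circ}\Gamma_\circ$.*
2. *If $\mathcal K_\circ=\emptyset$, then $\mathbb P(\Gamma(X_w)\ge\gamma)\to1$ for every $\gamma<\inf_{\mathcal K}\Gamma$.*
3. *If $\mathcal K\cup\mathcal K_\circ$ is a single point, then $X_w$ converges to it in probability. This point maximizes the corresponding margin over $A$.*

**Theorem 5 (Global convergence in a convex cavity).** *Let $A$ be convex. Suppose a convex body $Q$ satisfies $A\subset\operatorname{int}Q$ and $B\cap Q=\partial Q$. Then*
$$
\operatorname{dist}\big(X_w,\ \operatorname{argmax}_A\Gamma_\circ\big)=o_P(1).
$$
*In particular, if $Q$ has a unique largest inscribed ball and its center lies in $A$, then $X_w$ converges to that center.*

### 4.3 Proof Sketch of Theorem 4

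Let $\tau$ be the time at which $f$ reaches $L$. Itô's formula gives $\mathbb E\int_0^\tau\|\Delta\|^2d\lambda\le3$, so before $\tau$ the sampler spends only $O_P(1)$ time away from near-stationary states. For large $\lambda$, such states have $2f/\lambda>v$. Hence $\tau\le2L/v+O_P(1)$.

The output nearly maximizes $\ell_{\omega_\tau}$ over $A$. A sphere centered at $\theta_\tau/\tau$ then separates it from $B$ with margin about $2L/\tau$. If there are no stationary pairs, then $\tau=O_P(1)$ and a normalized-margin argument applies instead. Appendix C gives the proof.

## 5 Examples

All densities in this section are bounded above and away from zero on their supports.

**Balls.** Let $A$ be a ball with center $z$ and radius $\varrho$, disjoint from $\operatorname{conv}B$. It is $\varrho$-round, and $\gamma^*=\Gamma(z)+\varrho>2\varrho$. Theorem 2 applies with $a^*=z+\varrho\,\overline{z-\Pi z}$.

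For $d\ge2$, the rate is tight up to the factor $\log\log w$. Indeed, a cap of height $1/\|\vartheta\|$ has volume of order $\|\vartheta\|^{-(d+1)/2}$. Integrating along lines parallel to $\vartheta$ then gives $\pi_w(\|a-a^*\|\le r)\le C(r^2\log w)^{(d-1)/2}$.

**Boxes.** Let $A=[1,2]^d$ and $B\subset(-\infty,0]^d$. Every $a-\Pi a$ has positive coordinates, so $\mathcal K=\{(2,\dots,2)\}$. Theorems 1 and 3 apply, and the samples collapse to this corner.

**A non-optimal archetype.** Take uniform distributions on the ellipse $A=\{(a_1-3)^2+a_2^2/100\le1\}$ and on the unit disc $B$. By symmetry, the flow (3) stays on the first axis. Theorem 1 gives $X_w\to(4,0)$, with margin $3$, although $(3,10)\in A$ has margin above $9$. Brownian noise does not break this symmetry in time.

**An interior archetype.** Let $A=[-1,1]$ and $B=[-3,-2]\cup[3,4]$. Theorem 5 gives $X_w\to1/2$ for all such densities and all class priors.

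## 6 Related Work

**Theory of guidance.** The closest works are Chidambaram et al. (2024), Cao et al. (2026) and Wu et al. (2024), discussed above. Bradley and Nakkiran (2024) show through Gaussian examples that guided DDPM and DDIM have different laws. Li and Jiao (2025) study the expected reciprocal class probability for general data. The supermartingale $e^{-f}$ in Appendix A is that reciprocal minus one. Pfrommer et al. (2026) study mode collapse through a reweighting function. To our knowledge, earlier work does not identify the large-$w$ law for nonparametric classes or derive it from a hard-margin problem.

**Implicit bias.** Max-margin convergence of gradient descent is due to Soudry et al. (2018). The set $\mathcal K$ is a continuous analogue of the locally optimal tokens of Tarzanagh et al. (2023). Lemma 4 adapts the normalized-margin argument of Lyu and Li (2020). Lemma 5 follows Vasudeva et al. (2024), who combine linear norm growth with a cone inequality to obtain alignment error $O(\log^2t/t)$. Such cone inequalities go back to Ji et al. (2020).

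**Stochastic localization.** For $w=0$, equation (1) is the process of Eldan (2013). We use its Bayesian representation from El Alaoui and Montanari (2022). Its equivalence with diffusion sampling is explained by Montanari (2023).

## 7 Conclusion and Future Work

Strong guidance makes DDPM select data points by their margin. In the separable case, its output law is the attention distribution reached after training time $w$.

Several questions remain. Without Assumptions 2 and 3 we do not identify the law in total variation. When stationary points have different margins, Theorem 4 gives only a lower bound. We have also not tracked the dependence of the constants on the dimension, or the effects of score error and discretization.

# Appendix

## A General Tools

### A.1 Preliminaries

Let $P^w_\omega$ be the law of (1) started from $\omega=(\theta,\lambda)$, and let $s$ denote elapsed time. We use the following standard representation (El Alaoui and Montanari, 2022). Under $P^0_\omega$, the path has the law of $\theta+sY+W'_s$, where $Y\sim\mu_+^\omega$ is independent of the Brownian motion $W'$. In particular, the unguided output has law $\mu_+^\omega$.

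For bounded $\phi$, each function $Z=\int\phi\,e^{\ell_\omega}d\nu_\pm$ solves $\partial_\lambda Z+\frac12\operatorname{tr}\nabla_\theta^2Z=0$. Itô's formula therefore gives
$$
df=(\tfrac12+wq)\|\Delta\|^2d\lambda+\langle\Delta,dW\rangle, \tag{4}
$$
$$
d\mu_+(\phi)=\big\langle\operatorname{Cov}_{\mu_+}(\phi(a),a),\ wq\Delta\,d\lambda+dW\big\rangle. \tag{5}
$$
By (4), $e^{-f}$ is a nonnegative supermartingale. Thus, for all $w\ge0$ and $K>0$,
$$
P^w_\omega\big(\inf_s f_s<f(\omega)-K\big)\le e^{-K}. \tag{6}
$$

For the process started at zero, define
$$
n_\lambda=W_\lambda+\int_0^\lambda m_+,\qquad J_\lambda=\int_0^\lambda wq\|\Delta\|^2,\qquad\xi_\lambda=f(\omega_\lambda)-J_\lambda .
$$
Since $\|m_+\|\le R$ and $\|\Delta\|\le2R$, the supremum of $\|n\|+|\xi|$ over any fixed bounded interval is $O_P(1)$.

### A.2 Key Lemmas

Let $H_+(\omega)=\max_A\ell_\omega$ and $H_-(\omega)=\max_B\ell_\omega$.

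**Lemma 1 (Softmax saturation).**

(a) *Both $|\log Z_\pm-H_\pm|$ and $\mu_\pm^\omega(H_\pm-\ell_\omega)$ are at most $C\log(2+\|\omega\|)$.*

(b) *If $\|\omega_j\|\to\infty$ and $\bar\omega_j\to\hat\omega$, every weak limit of $\mu_\pm^{\omega_j}$ is supported on the maximizers of $\ell_{\hat\omega}$ over the corresponding support.*

(c) *If $\|\omega-(y,0)\|\le M$, then $H_\pm(y,0)-\langle y,m_\pm(\omega)\rangle$ and $|f(\omega)-\langle y,\Delta(\omega)\rangle|$ are at most $C_M\log(2+\|y\|)$.*

*Proof.* The measures have mass at most one, so $\log Z_\pm\le H_\pm$. Integrating over a ball of radius $(1+\|\omega\|)^{-1}$ around a maximizer gives $\log Z_\pm\ge H_\pm-C\log(2+\|\omega\|)$. By Jensen's inequality,
$$
\mu_\pm^\omega(\ell_\omega)-\log Z_\pm=\int\log\frac{d\mu_\pm^\omega}{d\nu_\pm}\,d\mu_\pm^\omega\ge0.
$$
This proves (a). Dividing by $\|\omega_j\|$ gives (b). Part (c) follows from (a), because $|\ell_\omega-\ell_{(y,0)}|\le CM$ on both supports. ∎

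**Lemma 2 (Guidance switches off).** *Fix $K$, and let $I=\int_0^\infty\big(wq+(wq)^2\big)ds$ along the path. The following hold uniformly over $w\ge1$ and $\omega$ with $f(\omega)\ge L-K$.*

(a) *$I$ is bounded in probability under $P^w_\omega$.*

(b) *For each $\varepsilon>0$ there is $\eta>0$ such that $P^0_\omega(E)\le\eta$ implies $P^w_\omega(E)\le\varepsilon$, for every path event $E$.*

*Proof.* We first bound the same functional $I$ under $P^0_\omega$. Let $p_\pm$ be the density of $sY+W'_s$ when $Y\sim\mu_\pm^\omega$. Then $e^{-(f_s-f(\omega))}$ is $p_-/p_+$ evaluated at the increment of the path.

The set $\{z:\operatorname{dist}(z/s,A)<\delta/2\}$ has $p_-$-mass at most $Ce^{-cs}$, and its complement has $p_+$-mass at most $Ce^{-cs}$. Applying Cauchy–Schwarz on each set gives
$$
E^0_\omega\, e^{-(f_s-f(\omega))/2}=\int\sqrt{p_+p_-}\le Ce^{-cs}.
$$
Since $wq\le e^{L-f}$, we obtain $E^0_\omega\int_0^\infty\sqrt{wq}\,ds\le Ce^{K/2}$. By (6), $\sup_s wq\le4e^K$ with probability at least $3/4$. Hence $P^0_\omega(I<M_K)\ge1/2$ for some constant $M_K$.

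For any $M$, let $T_M$ be the first time the running integral defining $I$ reaches $M$. Up to $T_M$, we have $\int\|wq\Delta\|^2\le4R^2M$. By Girsanov's theorem, the two stopped laws are equivalent, and each density has second moment at most $e^{4R^2M}$. On $\{I<M\}$ the path is never stopped, so
$$
P^w_\omega(E\cap\{I<M\})\le e^{2R^2M}P^0_\omega(E)^{1/2}. \tag{7}
$$
The same inequality holds with the two laws exchanged. It gives
$$
P^w_\omega(I<M_K)\ge p_K:=\tfrac14e^{-4R^2M_K}.
$$

Now fix $K'>0$ and put $M=M_{K+K'}$. The strong Markov property at $T_M,T_{2M},\dots$, together with (6), yields
$$
P^w_\omega(I>jM)\le(1-p_{K+K'})^j+e^{-K'}.
$$
Choosing first $K'$ and then $j$ proves (a). Part (b) follows from (a) and (7). ∎

For fixed $w\ge1$, take $K=L-f(\omega)$. The lemma gives $P^w_\omega\ll P^0_\omega$ and $I<\infty$ almost surely. Thus the output exists and lies in $A$, and
$$
\tau=\inf\{\lambda:f(\omega_\lambda)\ge L\}
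$$
is finite. From now on $w$ is large, so $\tau>0$ and $f(\omega_\tau)=L$.

**Lemma 3 (State at time $\tau$).**

(a) *$\mathbb E\int_0^\tau\|\Delta\|^2d\lambda\le3$ and $\mathbb EJ_\tau\le L-f(0)$.*

(b) *If Assumption 4 holds and $\tau=O_P(L)$, then $\|\theta_\tau\|=O_P(L)$ and*
$$
\ell_{\omega_\tau}(X_w)-H_-(\omega_\tau)=L+O_P(\log L). \tag{8}
$$

*Proof.* Let $U(f)=(e^f+f)/w$, so that $wqU'=1$ and $U''>0$. By (4), the drift of $U(f)$ is at least $\|\Delta\|^2$. Before $\tau$ we have $U\le2$ and $0<U'\le2$. Also $U(f(0))\ge-1$ for large $w$. Optional stopping at $\tau\wedge j$, followed by $j\to\infty$, gives the first bound. The same argument for $f$ gives the second.

For (b), Assumption 4 and Lemma 1(b) provide $r_0,c>0$ such that $\|\Delta\|\ge c$ whenever $\|\theta\|\ge r_0(1+\lambda)$. Integrate (1) from the last time in $[0,\tau]$ at which $\|\theta\|\le r_0(1+\tau)$. This gives
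$$
\|\theta_\tau\|\le r_0(1+\tau)+2\sup_{\lambda\le\tau}\|n_\lambda\|+J_\tau/c=O_P(L).
$$
Lemma 1(a), Markov's inequality and Lemma 2(b), applied at $\tau$, show that $H_+(\omega_\tau)-\ell_{\omega_\tau}(X_w)=O_P(\log L)$. Lemma 1(a) also gives $H_+(\omega_\tau)-H_-(\omega_\tau)=L+O_P(\log L)$. ∎

## B Separable Classes

Assumption 2 holds throughout this appendix, so $\langle\Delta(\omega),u_0\rangle\ge\gamma_0$ for all $\omega$. Any path with $y(0)=0$ and $dy/dt=\Delta(\omega(t))$ therefore satisfies
$$
\gamma_0t\le\|y(t)\|\le2Rt. \tag{9}
$$

### B.1 Key Lemmas

**Lemma 4 (Implicit bias of the flow).** *Along (3), $q\asymp(1+\rho)^{-1}$, and $\|\vartheta(\rho)\|\sim\log\rho/\gamma_\infty$ for some $\gamma_\infty>0$. Under Assumption 3, every weak limit of $\pi_\rho$ as $\rho\to\infty$ is a point mass at some $a\in\mathcal K$ with $\Gamma(a)=\gamma_\infty$. In particular,*
$$
V(\rho):=\operatorname{tr}\Sigma_+(\vartheta(\rho),0)\to0.
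$$

*Proof.* The function $f$ increases along the flow, and $(e^f)'=(1-q)\|\Delta\|^2\in[c,C]$. Thus $e^f\asymp1+\rho$ and $q\asymp(1+\rho)^{-1}$.

Introduce the normalized time $t=\int_0^\rho q\asymp\log(1+\rho)$, and write $y(t)=\vartheta(\rho)$. Then $dy/dt=\Delta(y,0)$, so (9) applies. Put $\psi=f/\|y\|$, and let $\Delta^\perp$ be the component of $\Delta$ orthogonal to $y$. For $t\ge2$, Lemma 1(c) gives $\psi-\langle\Delta,\bar y\rangle=O(\log t/t)$. Hence
$$
\frac{d\psi}{dt}=\frac{\|\Delta\|^2-\psi\langle\Delta,\bar y\rangle}{\|y\|}=\frac{\|\Delta^\perp\|^2}{\|y\|}+O\left(\frac{\log t}{t^2}\right).
$$
Since $\psi$ is bounded, it converges to some $\gamma_\infty$, and $\int_2^\infty\|\Delta^\perp\|^2dt/t<\infty$. The limit is positive because $df/dt\ge\gamma_0^2$. This proves the norm asymptotics.

Let $t_j\to\infty$ with $\bar y(t_j)\to u$. The finite integral provides $t_j'$ such that $t_j'/t_j\to1$ and $\Delta^\perp(t_j')\to0$. Since $\|d\bar y/dt\|\le C/t$, we also have $\bar y(t_j')\to u$, and so $\Delta(t_j')\to\gamma_\infty u$.

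By Lemma 1(b), $\gamma_\infty u=a-b$ for some $a\in F_A(u)$ and $b\in F_B(u)$. Thus $a\in\mathcal K$ and $\Gamma(a)=\gamma_\infty$. Assumption 3 gives $F_A(u)=\{a\}$. Applying Lemma 1(b) along $t_j$ completes the proof. ∎

**Lemma 5 (Cone inequality and rate).** *In the setting of Theorem 2, let $a^*$ be any maximizer. Suppose $y(0)=0$, $dy/dt=\Delta(\omega(t))$, and $\|\omega(t)-(y(t),0)\|\le M$ along the path. Then, for $t\ge2$,*
$$
\int\|a-a^*\|^2\,\mu_+^{\omega(t)}(da)\le C_M\frac{\log^2t}{t}.
$$

*Proof.* Write $F_A(u)=\{a(u)\}$. Put $b^*=\Pi a^*$ and $u^*=(a^*-b^*)/\gamma^*$. By (2), $a^*=a(u^*)$. Adding the roundness inequalities at $u$ and $u^*$ gives
$$
\|a(u)-a^*\|\le\varrho\|u-u^*\|.
$$

Take $u=\bar y$, $D=\|u-u^*\|$ and $\epsilon=C_M\log(2+\|y\|)/\|y\|$. Roundness and Lemma 1(c) give
$$
\int\|a-a(u)\|^2d\mu_+\le2\varrho\epsilon,\qquad\text{and hence}\qquad\|m_+-a^*\|\le\varrho D+\sqrt{2\varrho\epsilon}. \tag{10}
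$$
Moreover, $\langle b^*-m_-,u^*\rangle\ge0$ and $\langle m_--b^*,u\rangle\ge-\epsilon$. Writing $\Delta=(m_+-a^*)+\gamma^*u^*+(b^*-m_-)$, we obtain the cone inequality
$$
\langle\Delta,u^*-\bar y\rangle\ge\Big(\frac{\gamma^*}2-\varrho\Big)D^2-\sqrt{2\varrho\epsilon}\,D-\epsilon\ge-C\epsilon .
$$
By (9), the derivative of $\|y\|-\langle y,u^*\rangle=\|y\|D^2/2$ is therefore at most $C_M\log t/t$ for $t\ge2$. Integration gives $D^2\le C_M\log^2t/t$. Combining this with (10) and $\|a(u)-a^*\|\le\varrho D$ proves the lemma. ∎

### B.2 Proof of Theorem 1

By Lemma 4, it suffices to prove the total variation statement. We may assume that $A$ is not a single point, so $V>0$. Fix $\varepsilon>0$.

**Step 1: tracking the flow.** Put $G=q\Delta$ and $\zeta_\lambda=\theta_\lambda-n_\lambda-\vartheta(w\lambda)$. Then $\zeta_0=0$ and
$$
\zeta'=w\big[G(\vartheta+\zeta+n,\lambda)-G(\vartheta,0)\big].
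$$
Differentiation gives $\|\nabla_\omega G\|\le Cq$ and
$$
\nabla_\theta G=q\big(\Sigma_+-\Sigma_--(1-q)\Delta\Delta^\top\big)\preceq q\,(\operatorname{tr}\Sigma_+)I_d .
$$
Moving $\omega$ by at most $2$ changes $q$ and the density of $\mu_+^\omega$ by bounded factors. It therefore changes $\operatorname{tr}\Sigma_+=\min_z\int\|a-z\|^2d\mu_+^\omega$ by a bounded factor too.

Let
$$
M=\sup_{0<\lambda\le1}\lambda^{-1/3}\big(\|W_\lambda\|+(R+1)\lambda\big).
$$
This variable is finite almost surely, and its law does not depend on $w$. We have $\|n_\lambda\|+\lambda\le M\lambda^{1/3}$. As long as $\|\zeta\|\le1$ and $M\lambda^{1/3}\le1$, the bounds above and Lemma 4 give
$$
\langle\zeta,\zeta'\rangle\le\frac{Cw}{1+w\lambda}\Big(V(w\lambda)\|\zeta\|^2+M\lambda^{1/3}\|\zeta\|\Big).
$$
Since $V\to0$, we have $CV(\rho)\le1/6$ outside a bounded interval. Gronwall's inequality yields
$$
\|\zeta_\lambda\|\le\int_0^\lambda CMs^{-2/3}\exp\left(\int_{ws}^{w\lambda}\frac{CV(\rho)}{1+\rho}d\rho\right)ds\le C'M\int_0^\lambda s^{-2/3}\Big(\frac\lambda s\Big)^{1/6}ds=6C'M\lambda^{1/3}.
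$$

Choose $\lambda_1\in(0,1)$, independent of $w$, so that $(1+6C')M\lambda_1^{1/3}<1$ with probability at least $1-\varepsilon$. On that event the estimate persists up to $\lambda_1$ by continuity. Also, $\|\vartheta(w)-\vartheta(w\lambda_1)\|\le C\log(1/\lambda_1)$. Hence, for some $K_1$ independent of $w$,
$$
\mathbb P\big(\|\omega_{\lambda_1}-(\vartheta(w),0)\|\le K_1\big)\ge1-\varepsilon. \tag{11}
$$

**Step 2: comparing posteriors.** Fix any $\omega$ within distance $K_1$ of $(\vartheta(w),0)$. All estimates below are uniform in $\omega$, with constants depending on $K_1$. Write $V=V(w)$, and let $z_w$ be the mean of $\pi_w$.

The density $d\mu_+^\omega/d\pi_w$ is bounded and Lipschitz, and has mean one under $\pi_w$. Therefore
$$
\operatorname{TV}(\mu_+^\omega,\pi_w)\le C\sqrt V,\qquad\int\|a-z_w\|\,d\mu_+^\omega\le C\sqrt V. \tag{12}
$$
Since $f$ is Lipschitz, $f(\omega)\ge L-C$. Thus Lemma 2 applies from $\omega$.

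**Step 3: the remaining guidance.** Restart the process at $\omega$. Let $\mu_s$ be the target posterior after time $s$, and put $N_s=\int\|a-z_w\|\,d\mu_s$. Under $P^0_\omega$, this is a nonnegative martingale by (5). Thus
$$
P^0_\omega\big(\sup_sN_s\ge V^{1/4}\big)\le CV^{1/4}.
$$
Let $T$ be the first time at which $N_s\ge V^{1/4}$ or $\int_0^swq\ge V^{-1/8}$. The two parts of Lemma 2 give $P^w_\omega(T<\infty)\to0$.

Let $\phi$ be continuous with $|\phi|\le1$. Then $\|\operatorname{Cov}_{\mu_s}(\phi(a),a)\|\le2N_s$, so (5) implies
$$
\big|E^w_\omega\,\mu_{s\wedge T}(\phi)-\mu_+^\omega(\phi)\big|\le4RV^{1/8}.
$$
Because $\theta_\lambda/\lambda\to X_w\in A$, Lemma 1(b) gives $\mu_s(\phi)\to\phi(X_w)$ as $s\to\infty$. Hence
$$
\big|E^w_\omega\phi(X_w)-\mu_+^\omega(\phi)\big|\le4RV^{1/8}+2P^w_\omega(T<\infty).
$$
The right side tends to zero and does not depend on $\phi$. Taking the supremum over $\phi$ and using (11) and (12) gives $\limsup_w\operatorname{TV}(\operatorname{Law}(X_w),\pi_w)\le\varepsilon$. ∎

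### B.3 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Roundness implies Assumption 3. Apply Lemma 5 to the flow in normalized time $t\asymp L$. This gives
$$
\int\|a-a^*\|^2d\pi_w\le C\frac{\log^2L}{L}.
$$
The bound holds for every maximizer, so the maximizer is unique. Markov's inequality and Theorem 1 give the rate. ∎

*Proof of Theorem 3.* Since $\|\Delta\|\ge\gamma_0$, Lemma 3 gives $\tau=O_P(1)$ and $\|\theta_\tau\|=O_P(L)$. Also $L=f(\omega_\tau)\le C(1+\|\theta_\tau\|+\tau)$, so $\|\theta_\tau\|=\Theta_P(L)$.

Let $\kappa_\theta$ be the law with density proportional to $e^{\langle\theta,a\rangle}\mathbf 1_A(a)$. On $\{\tau\le M\}$ we have $\mu_+^{\omega_\tau}\le C_M\kappa_{\theta_\tau}$.

Put $A_r=\{a\in A:\operatorname{dist}(a,\partial A)\ge r\}$, and fix a ball in $A$ with center $a_0$ and radius $r_0$. For $s=r/r_0<1$,
$$
A_r+r\bar\theta\subset A,\qquad(1-s)A+sa_0\subset A_r.
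$$
Changing variables in each inclusion gives
$$
(1-s)^de^{-2Rs\|\theta\|}\le\kappa_\theta(A_r)\le e^{-r\|\theta\|}.
$$
So on $\{\tau\le M,\ L/M\le\|\theta_\tau\|\le ML\}$, the $\mu_+^{\omega_\tau}$-mass of $\{a:L\operatorname{dist}(a,\partial A)\notin[1/K,K]\}$ tends to zero uniformly as $K\to\infty$. Lemma 2(b), applied at $\tau$, transfers this to $X_w$. ∎

### B.4 Proofs for Section 3.3

*Proof of Proposition 1.* For $\lambda\le1$, set $t=w\lambda$ and $y=\theta-n$. Then $dy/dt=\Delta(\omega_\lambda)$, and $\sup_{\lambda\le1}\|\omega_\lambda-(y,0)\|=O_P(1)$. Given $\omega_1$, the output has law $\mu_+^{\omega_1}$. Apply Lemma 5 at $t=w$. ∎

*Proof of Proposition 2.* On $\{\sup_{\lambda\le1}|\xi_\lambda|\le M\}$ we have $q\asymp e^{-J}$, because $J\ge0$. Thus $(e^J)'=e^Jwq\|\Delta\|^2\asymp w$, with constants depending on $M$. It follows that $e^{J_1}\asymp w$ and $q(\omega_1)\asymp1/w$. ∎

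## C Classes without Linear Separability

### C.1 Preliminaries

Let $(a,x)$ be a stationary pair, and write $a=\sum_i\beta_ib_i$ as a convex combination of points of $N_B(x)$. For every $x'$,
$$
\sum_i\beta_i\|x'-b_i\|^2-\|x'-a\|^2=\sum_i\beta_i\|b_i-a\|^2.
$$
The left side bounds the minimum in the definition of $\Gamma_\circ(a)$ from above, with equality at $x'=x$. Therefore
$$
\Gamma_\circ(a)=\operatorname{dist}(x,B)^2-\operatorname{dist}(x,A)^2\ge\delta^2. \tag{13}
$$

**Lemma 6.** *If $A\subset\operatorname{int}\operatorname{conv}B$, then $\Gamma_\circ$ is continuous on $A$, and its maximizers belong to $\mathcal K_\circ$.*

*Proof.* The objective defining $\Gamma_\circ(a)$ is $\min_b(2\langle x,a-b\rangle+\|b\|^2)-\|a\|^2$. It is concave in $x$, and at most $R^2-c\|x\|$ uniformly over $a\in A$. So $x$ can be restricted to a compact set, which gives continuity and a jointly optimal pair $(a,x)$ for each maximizer $a$.

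Optimality in $a$ says that $a$ is the projection of $x$ onto $A$. Optimality in $x$ says that $0\in\operatorname{conv}\{a-b:b\in N_B(x)\}$. ∎

**Lemma 7.** *Let Assumption 4 hold and let $v<\inf_{\mathcal K_\circ}\Gamma_\circ$. There are $\lambda_*,c>0$ such that $\|\Delta(\omega)\|\ge c$ whenever $\lambda\ge\lambda_*$ and $2f(\omega)\le v\lambda$. If $\mathcal K_\circ=\emptyset$, the condition on $f$ can be dropped.*

*Proof.* Otherwise there are admissible $\omega_j$ with $\lambda_j\to\infty$ and $\Delta(\omega_j)\to0$. Put $x_j=\theta_j/\lambda_j$ and pass to a subsequence.

If $\|x_j\|\to\infty$ and $\bar x_j\to u$, Lemma 1(b) gives a point of $F_A(u)\cap F_B(u)$. This contradicts Assumption 4.

If $x_j\to x$, Lemma 1(b) gives a stationary pair $(a,x)$, which is impossible when $\mathcal K_\circ=\emptyset$. In the other case, Lemma 1(a) and (13) give $\Gamma_\circ(a)=\lim 2f(\omega_j)/\lambda_j\le v$, again a contradiction. ∎

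### C.2 Proof of Theorem 4

**Part 1.** Take $0<v<\inf_{\mathcal K_\circ}\Gamma_\circ$. By Lemma 7, $\|\Delta\|\ge c$ for $\max(\lambda_*,2L/v)\le\lambda\le\tau$. Lemma 3(a) then gives $\tau\le2L/v+O_P(1)$. Choosing $x=\theta_\tau/\tau$ in the definition of $\Gamma_\circ$ and using (8),
$$
\Gamma_\circ(X_w)\ge\frac2\tau\big(\ell_{\omega_\tau}(X_w)-H_-(\omega_\tau)\big)\ge v-o_P(1).
$$
Since $v$ can be arbitrarily close to the infimum, the claim follows.

**Part 2.** It suffices to treat $0<\gamma<\inf_{\mathcal K}\Gamma$. Lemmas 7 and 3(a) give $\tau=O_P(1)$. We work on the event that $\tau+\sup_{\lambda\le\tau}(\|n_\lambda\|+|\xi_\lambda|)\le M$. Its probability is close to one for large $M$, uniformly in large $w$.

Put $y=\theta-n$ and $\psi=J/\|y\|\ge0$. Then $y'=wq\Delta$ and
$$
\psi'=\frac{wq}{\|y\|}\big(\|\Delta\|^2-\psi\langle\Delta,\bar y\rangle\big).
$$
We claim that there are $r_1,c>0$, depending on $M$ and $\gamma$, such that the bracket is at least $c$ whenever $\|y\|\ge r_1$ and $\psi\le\gamma$.

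If not, take a violating sequence with $\|y\|\to\infty$, $\bar y\to u$ and $\psi\to\psi_\infty\in[0,\gamma]$. Lemma 1(b,c) gives $a\in F_A(u)$ and $b\in F_B(u)$ with
$$
\langle a-b,u\rangle=\psi_\infty,\qquad\|a-b\|^2\le\psi_\infty^2.
$$
Hence $a-b=\psi_\infty u$. If $\psi_\infty=0$, this contradicts Assumption 4. Otherwise $a\in\mathcal K$ and $\Gamma(a)\le\gamma$, which contradicts the choice of $\gamma$. The claim follows.

In this region, $\psi'>0$ and $\psi'\ge\frac c{2R}(\log\|y\|)'$. Since $f$ is Lipschitz and $f(\omega_\tau)=L$, we have $\|y_\tau\|\ge c'L$ for large $w$.

Consider the interval from the last time $\|y\|=r_1$ until $\tau$. There $\psi$ cannot cross $\gamma$ downward. It also cannot stay below $\gamma$ throughout, because $\log(\|y_\tau\|/r_1)\to\infty$. Thus $J_\tau\ge\gamma\|y_\tau\|$, which gives $\gamma\|\theta_\tau\|\le L+C_M$. By (8),
$$
\Gamma(X_w)\ge\min_{b\in B}\langle\bar\theta_\tau,X_w-b\rangle\ge\frac{L-O_P(\log L)}{\|\theta_\tau\|}\ge\gamma-o_P(1).
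$$
Again $\gamma$ can be arbitrarily close to the infimum.

**Part 3.** The sets $\mathcal K$ and $\mathcal K_\circ$ are disjoint, since $\mathcal K_\circ\subset\operatorname{conv}B$. If the single point is in $\mathcal K$, it is the unique maximizer of the continuous function $\Gamma$ over $A$. Part 2 gives convergence.

Otherwise $\mathcal K=\emptyset$, so $A\subset\operatorname{conv}B$. A point of $A$ on the boundary of $\operatorname{conv}B$ would violate Assumption 4. Lemma 6 therefore applies, and Part 1 gives convergence. ∎

### C.3 Proof of Theorem 5

Since $A\subset\operatorname{int}Q\subset\operatorname{int}\operatorname{conv}B$, Assumption 4 and Lemma 6 apply. By Part 1 of Theorem 4, it suffices to show that every point of $\mathcal K_\circ$ maximizes $\Gamma_\circ$ over $A$.

Let $(a,x)$ be a stationary pair, with $r=\operatorname{dist}(x,B)$ and $s=\|x-a\|$. By (13), $\Gamma_\circ(a)=r^2-s^2>0$. Take any $a'\in A$ and $x'\in\mathbb R^d$ such that
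$$
r':=\operatorname{dist}(x',B)>s':=\|x'-a'\|.
$$
The open balls of radii $r$ and $r'$ around $x$ and $x'$ meet $\operatorname{int}Q$ and miss $\partial Q$. Both are therefore contained in $Q$.

Each $b\in N_B(x)$ lies on $\partial Q$, and a supporting hyperplane of $Q$ at $b$ must be tangent to the first ball. The second ball lies on the same side of it, so
$$
\langle x'-x,b-x\rangle+rr'\le r^2.
$$
By averaging, the same inequality holds with $a$ in place of $b$. Since $a$ is the projection of $x$ onto $A$, we have $\langle a'-a,a-x\rangle\ge0$. Hence $\langle x'-x,a-x\rangle\ge s^2-ss'$. Combining these bounds,
$$
r^2-s^2\ge rr'-ss'\ge\sqrt{(r^2-s^2)(r'^2-s'^2)}.
$$
Thus $r'^2-s'^2\le\Gamma_\circ(a)$, which proves global optimality.

Finally, the same containment shows that $\Gamma_\circ$ on $A$ is at most the squared inradius of $Q$. Since the supremum over $x$ is attained, equality holds exactly at centers of largest inscribed balls. This proves the last statement. ∎
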